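# Subset Privacy with a Known Urn: How Much Anonymous Reports Reveal about Each Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under subset privacy, a report is a random set that reveals nothing about a categorical value except that the set contains it. This guarantee concerns one report at a time. We ask how much of it survives when an adversary knows every individual's true value and reads all $n$ reports in a uniformly random order. We compare the posterior of a report's owner given all the reports with the posterior given that report alone, and sum the expected squared Hellinger distances over the reports. For every conditional design, the supremum of this sum over all $n$ and all databases lies between $(m-k)/4$ and $C(m-k)$. Here $m$ is the total weight of the design, $k$ is its number of connected components, and $C$ is a large absolute constant. The upper bound holds for arbitrary independent randomizers, with the $\chi^2$ capacity in place of $m-k$. Hence, for losses in $[0,1]$, the total risks of the separable and permutation-invariant oracles differ by $O(\sqrt{n\cdot\text{capacity}})$, with no logarithmic factor and no overlap condition.

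**Index Terms.** Categorical data, Compound decisions, Local privacy, Permutation mixtures, Side information.

## I. Introduction

Sensitive attributes are often randomized at the source and stripped of identifiers before release. The guarantee for the randomization is usually stated for a single record. An adversary, however, reads the whole table, and may already know a great deal about the people in it from published totals or a leaked register.

Wang and Ding [1] introduced *subset privacy* for categorical data. An individual with value $X$ reports a random set $A\ni X$, chosen so that the posterior of $X$ is the prior restricted to $A$. In the missing data literature this property is called coarsening at random [2], [3]. The threat model of [1] has anonymous reports and allows the adversary to know the individuals' data, and its authors caution that side information can defeat the method. Their measures of leakage involve only one report. We ask how far the defining property fails when an informed adversary uses the reports to decode each other.

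**Example 1 (Known urn).** Four individuals are known to hold a black, a red, a green, and a blue ball. Each reports the true color together with a uniformly chosen other color. Suppose the anonymous table reads

$$\{\text{black, red}\},\quad\{\text{red, green}\},\quad\{\text{green, blue}\},\quad\{\text{green, blue}\}.$$

Read alone, each row has two equally likely owners. Read together, the last two rows use up green and blue, which determines the second row and then the first.

Such deductions can run along long chains. The posterior is uniform on the perfect matchings between rows and compatible individuals, so its marginals are ratios of permanents. Edman, Sivrikaya, and Yener [4] used the permanent to measure anonymity. Carey et al. [5] showed that matching all rows jointly can beat the best row-by-row attack. Fan, Wee, and Yang [6] studied local approximations to the posterior of a planted matching.

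The closest work is on compound decisions. There, the adversary who reads one row is called the separable oracle, and the one who reads the table is called the permutation-invariant oracle. Their comparison goes back to Hannan and Robbins [7] and Greenshtein and Ritov [8]. For losses in $[0,1]$, Han and Niles-Weed [9, Corollary 1.7] bounded the difference of the total risks by

$$\sqrt{6n\,\mathsf D_{\chi^2}\,(e\Delta)^{3\mathsf C_{\chi^2}}}. \tag{1}$$

Here $\mathsf C_{\chi^2}$ is the $\chi^2$ capacity of the mechanism, $\mathsf D_{\chi^2}$ is the largest $\chi^2$ divergence between two report distributions, and $\Delta\ge1$ measures how nearly singular two of them can be. Liang and Han [10] sharpened the divergence bounds of [9] and treated squared loss in Gaussian and Poisson models. For subset privacy, (1) is infinite as soon as some possible report contains one category and omits another.

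We make three contributions. First, we determine, up to an absolute constant and for every conditional design, the worst-case total squared Hellinger distance between the two posteriors. Second, we prove the upper bound for arbitrary independent randomizers. It is linear in the capacity and does not involve $n$. Finally, we bound the advantage of joint attacks with bounded gains. In particular, (1) can be replaced by $O(\sqrt{n\mathsf C_{\chi^2}})$.

Section II formulates the problem. Section III states the main results, and Section IV applies them to attacks. Section V discusses their limits. The proofs are in the appendices.

## II. Cross Leakage of Subset Data

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Logarithms are natural. Entropy, mutual information, and total variation distance are denoted by $H$, $I$, and $\mathrm{TV}$. For nonnegative vectors, $h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$.

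### A. Designs and their mass

A *conditional design* [1] assigns weights $\mu_a\ge0$ to the sets $a\subseteq[p]$ with $|a|\ge2$, so that $\sum_{a\ni x}\mu_a=1$ for each category $x$. An individual with value $x$ reports $a$ with probability $\mu_a\mathbb 1_{x\in a}$.

**Definition 1 (Mass and components).** The *mass* of a design is $m=\sum_a\mu_a$. Join two categories if some set of positive weight contains both. We let $k$ be the number of connected components of this graph.

Each component has mass at least one, so $m\ge k$. The independent mechanism of [1], which asks one random nontrivial yes/no question, always has $m=2$. A product of $d$ such mechanisms has $m=2^d$.

### B. Threat model

Fix a database $x_1,\dots,x_n\in[p]$. Individual $j$ reports $Y_j\sim P_j$, independently of the others, where $P_j(a)=\mu_a\mathbb 1_{x_j\in a}$. The released table is

$$T=(T_1,\dots,T_n),\qquad T_i=Y_{\pi(i)},$$

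where $\pi$ is an independent uniform permutation. The adversary knows the design and the database and observes $T$. Define

$$B_{ij}=\mathbb P(\pi(i)=j\mid T_i),\qquad \Pi_{ij}=\mathbb P(\pi(i)=j\mid T).$$

Subset privacy says that row $i$ of $B$ is uniform on $\{j:x_j\in T_i\}$. The adversary's actual beliefs are given by $\Pi$.

**Definition 2 (Cross leakage).** The *cross leakage* is

$$\mathcal E=\mathbb E\sum_{i=1}^n\sum_{j=1}^n\Big(\sqrt{\Pi_{ij}}-\sqrt{B_{ij}}\Big)^2 .$$

This is a sum over all $n$ rows, so the trivial bound is $2n$.

## III. Bounds on the Cross Leakage

### A. Conditional designs

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that $\mathcal E\le C(m-k)$ for every conditional design, every $n$, and every database.*

**Theorem 2 (Lower bound).** *Fix a conditional design. Along any sequence of databases in which the count of every category tends to infinity, $\liminf\mathcal E\ge(m-k)/4$.*

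Thus $\sup\mathcal E$ has order $m-k$ for every design. Under any independent mechanism, the expected squared distance is $O(1/n)$ per row. This holds even if $p$ exceeds $n$, some categories occur only once, or some questions are almost never asked.

The theorems also identify which average of the subset sizes controls this threat. For a population distribution $w$ with full support, the size of $a$ is $L(a)=\sum_{x\in a}w_x$. Since $\mathbb P(A=a)=\mu_aL(a)$, we have $m=\mathbb E[1/L(A)]$. The size coverage $\mathbb E[L(A)]$ of [1] gives no bound that is uniform in $p$, as the next example shows.

**Example 2 (High coverage, large leakage).** Report $[p]$ with probability $1-\delta$. Otherwise, report the true value and a uniformly chosen other value. The coverage is at least $1-\delta$, but $m-k=\delta(p/2-1)$ is unbounded in $p$.

### B. Extension to general mechanisms

Definition 2 makes sense for any distributions $P_1,\dots,P_n$. For a nonempty $V\subseteq[n]$, let

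$$\chi(V)=\frac1{|V|}\sum_{j\in V}\chi^2\Big(P_j\,\Big\|\,\frac1{|V|}\sum_{l\in V}P_l\Big),\qquad \kappa=\max_V\chi(V).$$

The capacity $\mathsf C_{\chi^2}$ is the supremum of the same quantity over all priors, so $\kappa\le\mathsf C_{\chi^2}$.

**Theorem 3 (General mechanisms).** *For any distributions $P_1,\dots,P_n$ on a common measurable space, $\mathcal E\le C\kappa$, where $C$ is an absolute constant.*

We outline the proof. Row $i$ belongs to $j$ exactly when $j$ is missing from the other rows. We must therefore show that those rows can hardly tell which of two candidates is missing. To each pair we assign a *level*, the smallest fraction of the population whose reports suffice to confuse the two.

The main step shows that a weighted sum of the levels is $O(\kappa)$. It resembles Foster's theorem on effective resistances [11]. We sample pairs in proportion to their levels, as in graph sparsification [12], and list them by increasing level. A typical sampled pair can then be told apart despite the noise from its predecessors. An entropy argument, modeled on Radhakrishnan's proof of Bregman's theorem [13], shows that such a list must be short. Finally, Hoeffding's variance drop inequality [14], used in a similar way in [15], [16], converts levels into Hellinger distances. This leaves an error term, which we bound by $\mathcal E/2+O(\kappa)$.

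## IV. Consequences for Attacks

Suppose the adversary makes a decision $d_i$ for each row and gains $\psi(d_i,\pi(i))\in[0,1]$. Let $\mathsf G_{\rm row}$ be the supremum of the expected total gain when $d_i$ depends only on $T_i$. Let $\mathsf G_{\rm all}$ be the supremum when $d_i$ may depend on $T$.

**Theorem 4 (Joint attacks).** *In the setting of Theorem 3,*

$$\sqrt{\mathsf G_{\rm all}}\le\sqrt{\mathsf G_{\rm row}}+\sqrt{\mathcal E},\qquad\text{and hence}\qquad 0\le\mathsf G_{\rm all}-\mathsf G_{\rm row}\le2\sqrt{Cn\kappa}.$$

*Moreover, for known numbers $\theta_1,\dots,\theta_n\in[0,1]$, reading the whole table lowers the optimal total mean squared error for estimating $(\theta_{\pi(i)})_{i\le n}$ by at most $\mathcal E$.*

Taking the loss $1-\psi$ gives the replacement for (1).

For subset privacy, let the gain be one for a correct guess of a row's value. Then $\mathsf G_{\rm row}/n$ is the prediction leakage $R(X;A)$ of [1], evaluated at the empirical distribution of the database. The informed adversary's accuracy is therefore at most

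$$\Big(\sqrt{R(X;A)}+\sqrt{C(m-k)/n}\Big)^2 .$$

The square root form remains useful when successes are rare. For instance, naming the owner has $\mathsf G_{\rm row}\le m$, and so $\mathsf G_{\rm all}=O(m)$.

## V. Conclusion and Further Remarks

We showed that the non-informative property of subset privacy approximately survives an adversary who knows the entire database. The worst-case total error has order $m-k$, whatever the number of reports.

The result has limits. First, it needs anonymity. If the rows of a fixed group are identified, it applies to the remaining individuals, with $B$ recomputed for them. Second, it bounds an expected total, and does not promise that every individual bears a small share. Third, the constant from our proof exceeds $10^{30}$, so the upper bound establishes an order of growth and is not a numerical certificate.

It would be useful to find the best constant. We also have not proved the corresponding bound for Kullback–Leibler divergence, which would control the mutual information leakage of [1].

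## Appendix I. Preliminaries

### A. Reduction to finitely many outputs

Let $\Lambda=\sum_jP_j$ and $b_y(j)=(dP_j/d\Lambda)(y)$, so that $B_{ij}=b_{T_i}(j)$. Replace each report $y$ by the vector $b_y$ rounded down to multiples of $2^{-r}$. By data processing, this does not increase $\kappa$.

As $r\to\infty$, martingale convergence shows that the two posteriors converge to those given $b_{T_i}$ and given $(b_{T_1},\dots,b_{T_n})$. These equal $B$ and $\Pi$, because the likelihood of $\pi$ is $\prod_ib_{T_i}(\pi(i))$. By bounded convergence, it suffices to prove Theorem 3 for a finite output space.

From now on the output space is finite, and terms with zero denominator are omitted. Then

$$1+\chi(V)=\sum_y\frac{\sum_{j\in V}P_j(y)^2}{\sum_{j\in V}P_j(y)},\qquad \sum_y\Lambda(y)\sum_jb_y(j)^2\le1+\kappa. \tag{2}$$

We use $\kappa$ only as an upper bound on all the $\chi(V)$. Each lemma therefore applies to every subpopulation with the same $\kappa$.

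Fix $\varepsilon=1/3000$ and put $\vartheta=\min\{1,4\kappa/\varepsilon^2\}$. Constants in $O(\cdot)$ are absolute. Note that $\vartheta(1+\kappa)=O(\kappa)$.

### B. The missing individual

Let $N_V$ be the multiset $\{Y_r:r\in V\}$ and let $Q_V$ be its law. We abbreviate $[n]\setminus\{j\}$ to $-j$, and $U\cup\{j\}$ to $U+j$. Define

$$Q^y=\sum_lb_y(l)Q_{-l},\qquad c_{jl}=\sum_y\Lambda(y)b_y(j)b_y(l).$$

The matrix $(c_{jl})$ is symmetric and has row sums one.

The probability that $\pi(i)=j$, $T_i=y$, and the other rows form the multiset $N$ is $P_j(y)Q_{-j}(N)/n$. The order of the other rows carries no further information. Hence $\Pi_{ij}=b_y(j)Q_{-j}(N)/Q^y(N)$, and

$$\mathcal E=\sum_{y,j}P_j(y)\,h^2(Q_{-j},Q^y). \tag{3}$$

It follows that

$$\frac12\sum_{j,l}c_{jl}\,h^2(Q_{-j},Q_{-l})\le\mathcal E\le\sum_{j,l}c_{jl}\,h^2(Q_{-j},Q_{-l}). \tag{4}$$

The right inequality is convexity of $h^2$. The left one holds because the $b_y$-weighted mean of the vectors $\sqrt{Q_{-j}}$ minimizes the weighted sum of squared distances to them.

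### C. Levels

For $j\ne l$ and $s\in[0,1]$, let $U$ contain each individual other than $j,l$ independently with probability $s$. Put

$$d_{jl}(s)=\mathbb E_U\,\mathrm{TV}(Q_{U+j},Q_{U+l}),$$

which is a polynomial in $s$. The *level* $s_{jl}$ is the least $s$ with $d_{jl}(s)\le\varepsilon$, or $1$ if there is none. Set $s_{jj}=0$. Levels are symmetric, and $d_{jl}(s_{jl}/2)>\varepsilon$ whenever $s_{jl}>0$. The total level is

$$\Phi=\sum_{j,l}c_{jl}s_{jl}.$$

**Lemma 1.** *For all $j,l$ there are a function $\beta_{jl}$ of $(Y_r)_{r\ne j}$ and a function $g_{jl}$ of one report, both with values in $[0,1]$, such that:*

*(a) $\zeta_{jl}(N):=Q_{-j}(N)\,\mathbb E[1-\beta_{jl}\mid N_{-j}=N]$ is symmetric in $j,l$;*

*(b) $\gamma_{jl}:=\mathbb E g_{jl}(Y_l)$ is symmetric and at most $\varepsilon$, and $\mathbb E g_{jl}(Y_l)^2\le\vartheta$;*

*(c) $\mathbb E(\beta_{jl}-g_{jl}(Y_l))^2\le s_{jl}$.*

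*If $\kappa\le\varepsilon^2$, then all levels are zero.*

*Proof.* For $j=l$ take $\beta_{jl}=g_{jl}=0$. For $s_{jl}=1$ take $\beta_{jl}=1$ and $g_{jl}=0$. Otherwise, draw $U$ at rate $s=s_{jl}$ and define

$$\beta^U=\Big(1-\frac{Q_{U+j}(N_{U+l})}{Q_{U+l}(N_{U+l})}\Big)_+,\qquad\beta_{jl}=\mathbb E_U\beta^U,\qquad g_{jl}(Y_l)=\mathbb E[\beta_{jl}\mid Y_l].$$

Then $\zeta_{jl}$ is the average over $U$ of the convolution of $\min(Q_{U+j},Q_{U+l})$ with $Q_{[n]\setminus(U+j+l)}$. This proves (a). Also, $\gamma_{jl}=d_{jl}(s)\le\varepsilon$.

For (c), condition on $Y_l$ and write the Hoeffding decomposition $\beta^U=\sum_Sf_{U,S}$. Here $f_{U,S}$ depends on $(Y_r)_{r\in S}$, has mean zero in each of these variables, and vanishes unless $S\subseteq U$. For $S\neq\emptyset$, Cauchy–Schwarz gives

$$\|\mathbb E_Uf_{U,S}\|_2^2\le\mathbb P(S\subseteq U)\,\mathbb E_U\|f_{U,S}\|_2^2\le s\,\mathbb E_U\|f_{U,S}\|_2^2 .$$

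Summing over $S\ne\emptyset$ and using orthogonality gives $\mathrm{Var}(\beta_{jl}\mid Y_l)\le s\,\mathbb E_U\mathrm{Var}(\beta^U\mid Y_l)\le s$.

If $\kappa>\varepsilon^2$, then $\vartheta=1$ and nothing remains to prove. Suppose $\kappa\le\varepsilon^2$. We have

$$\chi(\{j,l\})=\frac12\sum_y\frac{(P_j(y)-P_l(y))^2}{P_j(y)+P_l(y)}\ge\mathrm{TV}(P_j,P_l)^2 .$$

So $d_{jl}(0)\le\varepsilon$, $s_{jl}=0$, and $g_{jl}=(1-P_j/P_l)_+$. Since $P_l\ge(P_j+P_l)/2$ wherever $g_{jl}>0$, we get $\mathbb Eg_{jl}(Y_l)^2\le\min\{1,4\kappa\}\le\vartheta$. ∎

## Appendix II. The Total Level

**Lemma 2.** *Take $t$ disjoint pairs of individuals in any order. Independently for $e=1,\dots,t$, let $J_e$ be uniform on the $e$-th pair and draw $Z_e\sim P_{J_e}$. Let $M_e$ be the multiset $\{Z_1,\dots,Z_e\}$. Then*

$$\sum_{e=1}^tI(J_e;M_e)\le4\sqrt{t(1+\kappa)}.$$

*Proof.* Let $\bar P_e$ be the law of $Z_e$. Put $\Lambda_e=\bar P_1+\dots+\bar P_e$ and $q_e=\sum_y\bar P_e^2/\Lambda_e$, where we suppress the argument $y$.

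Let $O_t$ list $Z_1,\dots,Z_t$ in a uniformly random order. For $e=t,\dots,1$, let $\tau_e$ be the position of $Z_e$ in $O_e$, and delete that entry to obtain $O_{e-1}$. The vector $\tau$ encodes the ordering. Since $(\tau_f,Z_f)_{f>e}$ is independent of $(O_e,\tau_e)$, the chain rule gives

$$\sum_eH(\tau_e\mid O_e)=H(\tau\mid O_t)=\log t!-H(O_t)+\sum_eH(Z_e).$$

Each entry of $O_t$ has law $\Lambda_t/t$, so $H(O_t)\le t\log t-\sum_y\Lambda_t\log\Lambda_t$. With $\log t!\ge t\log t-t$, we obtain

$$\sum_eH(\tau_e\mid O_e)\ge\sum_y(\Lambda_t\log\Lambda_t-\Lambda_t)+\sum_eH(Z_e). \tag{5}$$

On the other hand, $I(J_e;O_e,\tau_e)=I(J_e;Z_e)$ and $I(J_e;O_e)=I(J_e;M_e)$. Therefore

$$H(\tau_e\mid O_e)=H(\tau_e\mid O_e,J_e)+I(J_e;Z_e)-I(J_e;M_e).$$

Bound the first term on the right by the cross entropy of the guess that gives an entry $z$ weight proportional to $P_{J_e}(z)/\Lambda_e(z)$:

$$H(\tau_e\mid O_e,J_e)\le H(Z_e\mid J_e)+\sum_y\bar P_e\log\Lambda_e+\mathbb E\log\sum_{f\le e}\frac{P_{J_e}(Z_f)}{\Lambda_e(Z_f)}.$$

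In the last sum, the terms with $f<e$ have total mean $1-q_e$. The term $f=e$ has mean at most $2q_e$, since $P_{J_e}\le2\bar P_e$. By Jensen's inequality, the last expectation is at most $q_e$. Thus

$$H(\tau_e\mid O_e)\le H(Z_e)+\sum_y\bar P_e\log\Lambda_e+q_e-I(J_e;M_e).$$

Summing over $e$ and comparing with (5) gives

$$\sum_eI(J_e;M_e)\le\sum_eq_e+\sum_y\sum_e\int_{\Lambda_{e-1}}^{\Lambda_e}\log\frac{\Lambda_e}{z}\,dz\le2\sum_eq_e .$$

For the last step, the integral equals $\bar P_e-\Lambda_{e-1}\log(\Lambda_e/\Lambda_{e-1})$, which is at most $\bar P_e^2/\Lambda_e$ because $\log z\ge1-1/z$.

Finally, fix $\delta>0$. For each $y$, the terms $\bar P_e^2/\Lambda_e$ with $\Lambda_e\le\delta\Lambda_t$ sum to at most $\delta\Lambda_t$. Hence

$$\sum_eq_e\le\delta t+\frac1\delta\sum_y\frac{\sum_e\bar P_e^2}{\Lambda_t}\le\delta t+\frac{1+\kappa}{\delta},$$

by convexity of the square and (2) for the union of the pairs. Optimizing $\delta$ completes the proof. ∎

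**Lemma 3.** $\Phi=O(\kappa)$.

*Proof.* By Lemma 1 we may assume $\kappa>\varepsilon^2$, so it suffices to show $\Phi=O(1+\kappa)$.

Call a triple $(y,j,l)$ *admissible* if $0<b_y(j)\le s_{jl}$ and $0<b_y(l)\le s_{jl}$. Let $\Phi'$ be the sum of $\Lambda(y)b_y(j)b_y(l)s_{jl}$ over admissible triples. By (2), the other triples contribute to $\Phi$ at most

$$\sum_{y,j,l}\Lambda(y)b_y(j)b_y(l)\big(b_y(j)+b_y(l)\big)\le2(1+\kappa).$$

It remains to bound $\Phi'$.

*Step 1: Sampling pairs.* Put $\eta=\varepsilon/5$. Give the individuals independent uniform labels $u_j\in[0,1]$, independent of the reports. Define

$$\omega_y(j,l)=\frac{\eta\,b_y(l)}{s_{jl}}\quad\text{if $(y,j,l)$ is admissible and }u_j,u_l\le s_{jl}/2,$$

and $\omega_y(j,l)=0$ otherwise. Then $\omega_y(j,l)\le\eta$, and $P_j(y)\omega_y(j,l)$ is symmetric in $j,l$. Call $(y,j)$ *overloaded* if $\sum_r\omega_y(j,r)>1$. This depends only on the labels.

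Each individual is independently *active* with probability $1/2$. An active $j$ with $Y_j=y$ points to at most one individual. It points to $l$ with probability $\omega_y(j,l)$ if neither $(y,j)$ nor $(y,l)$ is overloaded, and with probability zero otherwise. Inactive individuals point to nobody. Given the labels, the triples (activity, report, pointer) are independent across individuals.

A *couple* is a pair in which an active member points to an inactive member, and no third individual points to either. Couples are disjoint. Number them $1,\dots,t$ by nondecreasing level, breaking ties by a fixed order on unordered pairs.

For an admissible triple, put

$$\alpha_{yjl}=\frac{s_{jl}^2}{4}\cdot\frac14P_j(y)\cdot\frac{\eta\,b_y(l)}{s_{jl}}=\frac{\eta}{16}\Lambda(y)b_y(j)b_y(l)s_{jl}.$$

This is symmetric in $j,l$. It bounds the probability that $j$ reports $y$ and points to an inactive $l$. So $\mathbb Et\le\bar t:=\sum\alpha_{yjl}=\eta\Phi'/16$.

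*Step 2: Few couples can be told apart.* Let $\mathcal S$ consist of the labels, the unordered couples, the report of the active member of each couple, and the triples of all individuals outside the couples. Let $J_e$ be the inactive member of couple $e$, and let $Z_e$ be its report.

Every choice of the $(J_e,Z_e)$ produces the same $\mathcal S$, since no pointer enters or leaves a couple. Given the labels, a couple with active $j$ reporting $y$ and inactive $l$ reporting $z$ contributes the factor $\frac14P_j(y)\omega_y(j,l)P_l(z)$ to the probability. By the symmetry in Step 1, the $(J_e,Z_e)$ given $\mathcal S$ have exactly the law in Lemma 2.

Given $\mathcal S$, let $\delta_e$ be the total variation distance between the laws of $M_e$ under the two values of $J_e$. By Pinsker's inequality, the corresponding mutual information is at least $\delta_e^2/2$. Lemma 2 and Cauchy–Schwarz give $\sum_e\delta_e\le3t^{3/4}(1+\kappa)^{1/4}$. By Jensen's inequality,

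$$\mathbb E\sum_e\delta_e\le3\,\bar t^{\,3/4}(1+\kappa)^{1/4}. \tag{6}$$

*Step 3: A test for each couple.* For a pair $j,l$ with $s_{jl}>0$, define

$$U=\{r\ne j,l:u_r\le s_{jl}/2\},\qquad\phi_{jl}=\operatorname{sign}(Q_{U+l}-Q_{U+j})=-\phi_{lj}.$$

If couple $e$ has active member $j$ and inactive member $l$, set $\xi_e=\phi_{jl}(N_{U+l})$.

Every earlier couple has level at most $s_{jl}$, so both of its members lie in $U$. The multiset $N_{U+J_e}$ is therefore a function of $\mathcal S$, $M_e$, and $(J_f,Z_f)_{f>e}$. Given $\mathcal S$, the last of these is independent of $(J_e,M_e)$. Since $|\phi_{jl}|\le1$ and $\phi_{lj}=-\phi_{jl}$, it follows that

$$\mathbb E[\xi_e\mid\mathcal S]\le\delta_e. \tag{7}$$

*Step 4: The tests succeed on average.* Fix an admissible $(y,j,l)$. Let $\mathbb E^*$ and $\mathbb P^*$ denote conditioning on $u_j,u_l\le s_{jl}/2$. Let $\Omega$ be the event that neither $(y,j)$ nor $(y,l)$ is overloaded and no third individual points to $j$ or $l$.

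Given the labels, the triple of $j$ and the activity of $l$ are independent of $Y_l$ and of all the other triples. Consequently,

$$\mathbb E\sum_e\xi_e=\sum_{(y,j,l)\text{ admissible}}\alpha_{yjl}\;\mathbb E^*\big[\phi_{jl}(N_{U+l})\mathbb 1_\Omega\big]. \tag{8}$$

Under $\mathbb P^*$, the labels of third individuals are still independent and uniform. So $\sum_{r\ne j,l}\omega_y(j,r)$ has mean at most $\eta/2$. Since $\omega_y(j,l)\le\eta$, Markov's inequality shows that $(y,j)$ is overloaded with probability at most $(\eta/2)/(1-\eta)\le\eta$. The probability that a third individual points to $j$ is at most

$$\sum_r\sum_z\frac12P_r(z)\frac{\eta\,b_z(j)}2=\frac\eta4 .$$

The same bounds hold for $l$. Hence $\mathbb P^*(\Omega^c)\le5\eta/2=\varepsilon/2$. By the definition of the level,

$$\mathbb E^*\phi_{jl}(N_{U+l})+\mathbb E^*\phi_{lj}(N_{U+j})=2d_{jl}(s_{jl}/2)>2\varepsilon .$$

Pairing $(y,j,l)$ with $(y,l,j)$ in (8) gives $\mathbb E\sum_e\xi_e\ge\varepsilon\bar t/2$. Together with (6) and (7), this yields $\bar t\le(6/\varepsilon)^4(1+\kappa)$. Thus $\Phi'=O(1+\kappa)$. ∎

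## Appendix III. Proofs of the Upper Bounds

**Lemma 4.** $\mathbb E\sum_{i,j}(\Pi_{ij}-2B_{ij})_+=O(\kappa)$.

*Proof.* As in (3), the left side equals $\sum_{y,j}P_j(y)\sum_N(Q_{-j}(N)-2Q^y(N))_+$.

Fix $y,j$, and put $\bar\beta=\sum_lb_y(l)\beta_{jl}$ and $\bar\gamma=\sum_lb_y(l)\gamma_{jl}\le1/4$. Lemma 1(a) gives $\zeta_{jl}\le Q_{-l}$, so

$$Q_{-j}(N)\,\mathbb E[1-\bar\beta\mid N_{-j}=N]\le Q^y(N).$$

Thus $Q_{-j}(N)>2Q^y(N)$ forces $\mathbb E[\bar\beta\mid N_{-j}=N]>1/2$. By Markov's and Jensen's inequalities,

$$\sum_N(Q_{-j}(N)-2Q^y(N))_+\le16\,\mathbb E(\bar\beta-\bar\gamma)^2\le32\vartheta\sum_lb_y(l)^2+32\sum_lb_y(l)s_{jl}.$$

The last step uses Lemma 1(b) with the independence of the $g_{jl}(Y_l)$ over $l$, and Lemma 1(c) with convexity. Multiply by $P_j(y)$ and sum. By (2) and Lemma 3, the total is at most $32\vartheta(1+\kappa)+32\Phi=O(\kappa)$. ∎

**Lemma 5.** *Let $g_1,\dots,g_n$ take values in $[0,1]$, with $\mathbb Eg_l(Y_l)\le\varepsilon$ and $\mathbb Eg_l(Y_l)^2\le\vartheta$. Then*

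$$\sum_l\mathrm{Var}\,\mathbb E[g_l(Y_l)\mid N_{[n]}]\le28\varepsilon\,\mathcal E+O(\kappa).$$

*Proof.* Define

$$F_l=\sum_i\Pi_{il}\,g_l(T_i)=\mathbb E[g_l(Y_l)\mid N_{[n]}],\qquad G_l=\sum_iB_{il}\,g_l(T_i)=\sum_rb_{Y_r}(l)g_l(Y_r).$$

Both have mean $\gamma_l=\mathbb Eg_l(Y_l)$. Since $G_l$ is a sum of independent terms,

$$\sum_l\mathrm{Var}\,G_l\le\sum_{y,l}\Lambda(y)b_y(l)^2g_l(y)^2\le2\vartheta+4\kappa. \tag{9}$$

Indeed, the terms with $b_y(l)\le2/n$ total at most $2\vartheta$. The others satisfy $b_y(l)^2\le4(b_y(l)-1/n)^2$, and $\sum_{y,l}\Lambda(y)(b_y(l)-1/n)^2=\chi([n])$.

Put $E_l=\sum_i(\sqrt{\Pi_{il}}-\sqrt{B_{il}})^2$ and $D_l=\sum_i(\Pi_{il}-2B_{il})_+$. Then $F_l\le2G_l+D_l$, and Cauchy–Schwarz gives $(F_l-G_l)^2\le2E_l(F_l+G_l)$. On the event $\{G_l\le2\varepsilon,\ D_l\le\varepsilon\}$ we have $F_l+G_l\le7\varepsilon$, so

$$(F_l-\gamma_l)^2\le28\varepsilon E_l+2(G_l-\gamma_l)^2 .$$

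The complementary event has probability at most $\varepsilon^{-2}\mathrm{Var}\,G_l+\varepsilon^{-1}\mathbb ED_l$, and $(F_l-\gamma_l)^2\le1$ always. Take expectations, sum over $l$, and apply (9) and Lemma 4. ∎

**Proof of Theorem 3.** Let $\mathcal E(V)$ be the cross leakage when only the individuals in $V$ are present, with $\mathcal E(\emptyset)=0$. It suffices to treat a subpopulation that maximizes $\mathcal E(V)$. We may therefore assume $\mathcal E(V)\le\mathcal E$ for all $V$.

For $j\ne l$, put

$$v_{jl}=\mathrm{Var}\,\mathbb E[g_{jl}(Y_l)\mid N_{-j}],\qquad Z=\frac{\mathbb E[1-\beta_{jl}\mid N_{-j}]}{1-\gamma_{jl}}.$$

By Lemma 1(b) and (c),

$$h^2\Big(Q_{-j},\frac{\zeta_{jl}}{1-\gamma_{jl}}\Big)=\mathbb E(1-\sqrt Z)^2\le\mathbb E(1-Z)^2\le\frac{2v_{jl}+2s_{jl}}{(1-\varepsilon)^2}\le3(v_{jl}+s_{jl}).$$

The vector $\zeta_{jl}/(1-\gamma_{jl})$ is symmetric in $j,l$. So the triangle inequality gives $h^2(Q_{-j},Q_{-l})\le6(v_{jl}+v_{lj}+2s_{jl})$. By (4),

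$$\mathcal E\le12\sum_{j\ne l}c_{jl}v_{jl}+12\Phi. \tag{10}$$

Suppose $l\in V$ and $j\notin V$. Then $N_{-j}$ is obtained from $N_V$ by adding independent reports, so

$$v_{jl}\le v_l(V):=\max_{r\ne l}\mathrm{Var}\,\mathbb E[g_{rl}(Y_l)\mid N_V].$$

A uniformly random $V\subseteq[n]$ contains $l$ and omits $j$ with probability $1/4$. Since $\sum_jc_{jl}=1$, applying Lemma 5 within each $V$ gives

$$\sum_{j\ne l}c_{jl}v_{jl}\le4\,\mathbb E_V\sum_{l\in V}v_l(V)\le112\varepsilon\,\mathcal E+O(\kappa).$$

With (10) and Lemma 3, we obtain $\mathcal E\le1344\varepsilon\,\mathcal E+O(\kappa)$. Since $1344\varepsilon<1/2$ and $\mathcal E$ is finite, the theorem follows. ∎

**Proof of Theorem 1.** Different components of the design use disjoint sets of reports. In each nonzero term of (3), the reports from the other components form a common independent factor of $Q_{-j}$ and $Q^y$, which does not affect $h^2$. Hence $\mathcal E$ is the sum of the cross leakages of the components.

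Consider a component of mass $m'$. For individuals $V$ with values in it, (2) gives

$$1+\chi(V)=\sum_a\mu_a\mathbb 1\{x_j\in a\text{ for some }j\in V\}\le m'.$$

By Theorem 3, the component contributes at most $C(m'-1)$. Summing over the $k$ components gives $C(m-k)$. ∎

## Appendix IV. Proofs of Theorems 2 and 4

**Proof of Theorem 2.** By the additivity just shown, we may assume $k=1$ and $m>1$. For a function $\phi$ on the sets of positive weight, let $P_j\phi=\mathbb E\phi(Y_j)$ and $\Sigma(\phi)=\sum_j\mathrm{Var}\,\phi(Y_j)$. Once every category is present, connectedness implies that $\Sigma(\phi)=0$ only for constant $\phi$. Define

$$r_{jl}=\sup_{\phi\text{ nonconstant}}\frac{(P_j\phi-P_l\phi)^2}{\Sigma(\phi)}.$$

The form $\Sigma$ is at least the smallest category count times a fixed form that is positive definite modulo constants. Hence $\max_{j,l}r_{jl}\to0$.

Consider the sum of $\phi$ over a multiset. Under $Q_{-j}$ and $Q_{-l}$, its variance is at most $\Sigma(\phi)$, and its two means differ by $\delta=P_l\phi-P_j\phi$. Centering at the midpoint of the means and applying Cauchy–Schwarz gives $\delta^2\le h^2(Q_{-j},Q_{-l})\,(4\Sigma(\phi)+\delta^2)$. Thus

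$$h^2(Q_{-j},Q_{-l})\ge\frac{r_{jl}}{4+r_{jl}}. \tag{11}$$

Let $\Gamma_{jy}=P_j(y)/\sqrt{\Lambda(y)}$, so that $(c_{jl})=\Gamma\Gamma^{\mathsf T}$. This matrix has trace $m$. By connectedness, its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge0$. Let $f_i$ be corresponding orthonormal eigenvectors, with $f_1$ constant.

For $z=\sqrt\Lambda\,\phi$ we have $P_j\phi=(\Gamma z)_j$ and $\Sigma(\phi)=\|z\|^2-\|\Gamma z\|^2$. The singular value decomposition of $\Gamma$ then gives

$$r_{jl}=\sum_{i\ge2}\frac{\lambda_i}{1-\lambda_i}\big(f_i(j)-f_i(l)\big)^2 .$$

Since $\sum_{j,l}c_{jl}(f_i(j)-f_i(l))^2=2(1-\lambda_i)$, we get $\sum_{j,l}c_{jl}r_{jl}=2(m-1)$. By (4) and (11),

$$\mathcal E\ge\frac{m-1}{4+\max_{j,l}r_{jl}},$$

which proves the theorem. ∎

**Proof of Theorem 4.** For any decisions $d_i(T)$, the triangle inequality in $L^2$ and the bound $0\le\psi\le1$ give

$$\Big(\mathbb E\sum_{i,j}\psi(d_i,j)\Pi_{ij}\Big)^{1/2}\le\Big(\mathbb E\sum_{i,j}\psi(d_i,j)B_{ij}\Big)^{1/2}+\sqrt{\mathcal E}.$$

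The expectation on the left is the gain of these decisions. The one on the right is the gain of the randomized row-by-row rule that draws $d_i$ from its conditional law given $T_i$, so it is at most $\mathsf G_{\rm row}$. This proves the first inequality. The second follows from Theorem 3 and $\mathsf G_{\rm row}\le\mathsf G_{\rm all}\le n$.

For squared error, the optimal estimators are the two posterior means. By orthogonality, their total risks differ by

$$\mathbb E\sum_i\Big(\sum_j\theta_j(\Pi_{ij}-B_{ij})\Big)^2\le\mathbb E\sum_i\mathrm{TV}(\Pi_{i\cdot},B_{i\cdot})^2\le\mathcal E. \qquad ∎$$
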